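# Sharp Tail Bounds for Centroid Approximation in Kernel k-Means

Claude

*Autonomous unpublished manuscript*

## Abstract

The CATS algorithm of Kang, Lim and Jung restricts each centroid to the span of $l$ random points, and loses a factor of at most $1+1/l$ in expected distortion. We show that with probability $1-\delta$ it loses at most $(1+1/l)\,\delta^{-1/l}$, for every kernel and data set. Both the constant and the exponent are optimal. We then bound the tail for each individual cluster by a deterministic quantity, and prove a matching lower bound under a non-degeneracy condition. As a consequence, $\Theta(1/\varepsilon+\ln(1/\delta)/\varepsilon^{z/2})$ uniform samples are necessary and sufficient to span a $(1+\varepsilon)$-approximate center when distances are raised to the power $z\in[1,2]$.

## 1 Introduction

Kernel k-means [9] takes quadratic time per iteration, because each centroid involves every point of its cluster. Kang, Lim and Jung [14] avoid this cost by choosing the best centroid in the span of a small uniform sample. Their theorem controls only the expected error, and its proof replaces the optimized centroid by the sample average. In this paper, we analyze the optimized centroid itself and find that it is far more reliable than the average. We determine its worst-case failure probability within a factor of $e$, give two-sided bounds for individual clusters, and extend the guarantee to all objectives between k-means and k-median. For k-median, this lowers the known size of a uniform sample from $O(\varepsilon^{-2})$ to the optimal $O(\varepsilon^{-1})$.

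## 2 Preliminaries

### 2.1 Kernel k-Means

Let $\kappa$ be a positive semi-definite kernel. Let $C$ be a cluster of $m$ points, with feature vectors $\phi_i$ and Gram matrix $K_{ij}=\kappa(i,j)=\phi_i\cdot\phi_j$. For a scalar or vector function $f$ on $C$, we write $\langle f\rangle=\frac1m\sum_{i\in C}f_i$. The centroid is $\mu=\langle\phi\rangle$, and the centered points are $y_i=\phi_i-\mu$. The distortion of a center $x$ is

$$D_C(x)=\sum_{i\in C}\|\phi_i-x\|^2=D_C+m\|x-\mu\|^2,\qquad D_C=\sum_{i\in C}\|y_i\|^2. \tag{1}$$

We denote the largest eigenvalue of $\sum_i y_iy_i^\top$ by $\Lambda$, so $\Lambda\le D_C$. Throughout, $\delta\in(0,1)$ is a failure probability and $u=\ln(1/\delta)$.

### 2.2 Sampling Bounds

For a sample $S$ of $l$ points, let $D_S$ be the minimum of $D_C(x)$ over $x\in\mathrm{Span}(S)$. The theorem of [14] states that

$$E[D_S]-D_C\le D_C/l. \tag{2}$$

The underlying variance identity is due to Inaba et al. [12]. Applying Markov's inequality to disjoint blocks of $j$ samples gives $P(D_S\ge(1+\varepsilon)D_C)\le(j\varepsilon)^{-\lfloor l/j\rfloor}$, which is at best $\exp(-\varepsilon l/e)$.

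Estimators that see only the sample are well understood. Bertolotti et al. [3] show that they need $\Theta(u/\varepsilon)$ points. Lugosi and Mendelson [17] obtain excess distortion $O((D_C+\Lambda u)/l)$, and Lee and Valiant [16] obtain leading constant 1 on the first term in very high dimension. Even for Gaussian data, such estimators cannot improve the second term below $(2-o(1))\Lambda u/l$ [5].

The optimized centroid is also known as the Nyström mean embedding. For bounded kernels with decaying eigenvalues, Chatalic et al. [6, 7] prove additive bounds that fall faster than $1/l$, and Hayakawa [11] does so with convex weights. Non-uniform sampling gives faster rates still [1, 7, 10]. We study only uniform sampling.

For unsquared distances, Bădoiu et al. [2] show that $O(\varepsilon^{-3}\log(1/\varepsilon))$ uniform samples span a $(1+\varepsilon)$-approximate median with constant probability. Later work uses about $\varepsilon^{-2}$ samples [4, 8, 22]. Spanning sets of size $O(\varepsilon^{-1}\log(1/\varepsilon))$ were known for related fitting problems when the points are chosen adaptively [19].

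## 3 Algorithm

We analyze the iteration of [14] without change. On $n$ points with constant $k$, it takes $O(nl+l^3)$ time.

**Algorithm 1** One iteration of CATS [14]

1. Draw a uniform sample $S$ of $l$ points from each cluster $C$.
2. Set the center of $C$ to $\sum_{i\in S}\alpha_i\phi_i$, where $\alpha=\frac1mK_{S,S}^+K_{S,C}\mathbf 1$. This is the projection of $\mu$ onto $\mathrm{Span}(S)$.
3. Move every point to its nearest center.

We take the draws to be independent. All our upper bounds also hold without replacement: the distinct draws can be completed to a uniform $l$-subset, and this cannot increase $D_S$.

### 3.1 Analysis

Our first bound needs no assumption on the data and covers all clusters at once. It is proved in Appendix A.

**Theorem 1.** *Let $C_1,\dots,C_k$ have positive total distortion, and let $\rho=\sum_hD_{S_h}/\sum_hD_{C_h}-1$. For every $\varepsilon\ge0$ and every integer $1\le j\le l$,*

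$$E\big[\rho\,\mathbf 1\{\rho\ge\varepsilon\}\big]\le\frac1j(1+\varepsilon)^{j-l},\qquad P(\rho\ge\varepsilon)\le\left(\frac{1+1/l}{1+\varepsilon}\right)^l. \tag{3}$$

Eqn (2) is the case $\varepsilon=0$, $j=l$. The second inequality gives $1+\rho\le(1+1/l)\delta^{-1/l}$ with probability at least $1-\delta$. For example, $l\ge(1+u)/\ln(1+\varepsilon)$ samples per cluster give a $(1+\varepsilon)$-approximation, whatever the value of $k$.

Next we consider a single given cluster. For $A\subseteq C$ and $p\in(0,1]$, define

$$R(A)=\min_{h:\ h=0\text{ off }A}\left\{\|\langle h\phi\rangle-\mu\|^2+\frac1l\langle h^2\|y\|^2\rangle\right\},\qquad B(p)=m\max_{|A|\ge pm}R(A), \tag{4}$$

where $h$ ranges over real weights. Thus $B(p)$ is the cost of rebuilding the centroid after an adversary deletes a fraction $1-p$ of the cluster. Taking $h\equiv1$ shows that $B(1)\le D_C/l$. The penalty resembles the regularized weights of [1], and the deletion resembles the resilience condition of [21].

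The following theorem, proved in Appendix B, shows that large errors are governed by such deletions.

**Theorem 2.** *Let $p\in(0,1)$.*

*(a) For each $\beta\in(0,1)$ there is a constant $c_\beta$, depending only on $\beta$, such that every cluster satisfies*

$$P\big(D_S-D_C>c_\beta B(p)\big)\le p^{\beta l}.$$

*One may take $c_{1/4}=19$.*

*(b) If $K\succeq\gamma\,\mathrm{diag}(\|y_i\|^2)$ for some $\gamma>0$, and $l\le pm/4$, then*

$$P\Big(D_S-D_C\ge\frac{\gamma p}{\gamma p+4}B(p)\Big)\ge\frac12p^l.$$

When $\gamma$ and $p$ are bounded away from zero, the two error levels agree up to a constant, and the exponents agree up to the factor $\beta$. For instance, a kernel with $\kappa(i,i)\le1$ has $\gamma=\tau/(4+\tau)$ after $\tau$ is added to its diagonal. Some such condition is needed in (b), since one sample may already span a degenerate cluster. We will use (a) in the following form: with probability at least $1-\delta$,

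$$D_S-D_C\le19\,B(e^{-4u/l}). \tag{5}$$

The same method gives a spectral bound with exact constants, proved in Appendix C.

**Theorem 3.** *Let $p=\delta^{1/l}$.*

*(a) For every cluster, with probability at least $1-\delta$,*

$$\sqrt{D_S-D_C}\le\sqrt{\frac{D_C}{pl}}+\sqrt{\frac{(1-p)\Lambda}{p}}.$$

*(b) Suppose $p$ is rational, $\lambda\in(0,1]$ and $\eta>0$. There is a cluster with $\Lambda=\lambda D_C>0$ for which, with probability at least $\delta$,*

$$D_S-D_C\ge(1-\eta)\left(\frac{D_C-\Lambda}{pl}+\frac{(1-p)\Lambda}{p}\right).$$

For $u=o(l)$, the bound in (a) is $(1+o(1))\big(\sqrt{D_C/l}+\sqrt{\Lambda u/l}\big)$. By (b), neither constant can be lowered. The second term is below the estimation limit of [5], which is possible because step 2 uses kernel values between $S$ and the whole cluster.

Part (b) also shows that Theorem 1 is sharp. Letting $\lambda\to0$ and $p\to1$ shows that $1+1/l$ cannot be reduced. Taking $\lambda=1$ and $p$ just below $1/(1+\varepsilon)$ gives, for all $l$ and all $\varepsilon>0$,

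$$(1+\varepsilon)^{-l}\le\sup_CP(\rho\ge\varepsilon)\le e\,(1+\varepsilon)^{-l}.$$

### 3.2 Other Distortions

For $z\in[1,2]$, let $D_C^{(z)}$ and $D_S^{(z)}$ be the minima of $\sum_{i\in C}\|\phi_i-x\|^z$ over all $x$ and over $x\in\mathrm{Span}(S)$, respectively. The latter is a convex program in $l$ variables that needs $O(ml)$ kernel values. Appendix D proves the following.

**Theorem 4.** *Let $z\in[1,2]$ and $\varepsilon\in(0,1]$. If*

$$l\ge\frac{304}{\varepsilon}+\frac{1216\,u}{\varepsilon^{z/2}},$$

*then every cluster satisfies $D_S^{(z)}\le(1+\varepsilon)D_C^{(z)}$ with probability at least $1-\delta$. Conversely, for $\varepsilon\le1/40$ this guarantee requires $l\ge\max\{1/(3\varepsilon),\ u/(20\varepsilon^{z/2})\}$.*

## 4 Examples

We evaluate Theorem 2 on three classes of clusters. The calculations are in Appendix E.

**Corollary 1.**

*(i) Suppose $\langle|v\cdot y|^s\rangle\le M^s$ for some $s\ge2$ and all unit vectors $v$. If $u\le l/4$, then with probability at least $1-\delta$,*

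$$D_S-D_C\le141\big(D_C/l+mM^2(4u/l)^{2-2/s}\big).$$

*(ii) Suppose $\langle f^4\rangle\le M\langle f^2\rangle^2$ for every affine function $f$ of $\phi$. Then $D_S-D_C\le76MD_C/l$ with probability at least $1-e^{-l/(16M)}$.*

*(iii) Suppose $\kappa(i,i)\le1$, and let $\Gamma=\ln\det(I+lK/m)$. With probability at least $1-2\delta$, a sample of $2l$ points satisfies*

$$D_S-D_C\le19m\,(2\Gamma+4u+16u^2)/l^2.$$

Part (ii) says that for Gaussian-like clusters, the rate in Eqn (2) fails with exponentially small probability, in any dimension.

To compare (iii) with [6, Theorem 4.1], let $\lambda_j$ be the eigenvalues of $K/m$ and put $L=12\ln(l/\delta)$. For $\delta\le1/2$, the squared subsampling terms there have order $(u\Gamma'+u^2)/l^2$, where $\Gamma'=\sum_jLl\lambda_j/(l\lambda_j+L)$. Since $\ln(1+l\lambda_j)\le\min(l\lambda_j,L)$, we have $\Gamma\le2\Gamma'$. Table 1 collects the comparisons.

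| Quantity | Earlier bound | This paper |
|---|---|---|
| Probability of relative error $\varepsilon$ | $\exp(-\varepsilon l/e)$, from [14] | $e(1+\varepsilon)^{-l}$ |
| Excess distortion, bounded kurtosis, $u\le cl$ | $O((D_C+\Lambda u)/l)$ [17] | $O(D_C/l)$ |
| Excess per point, bounded kernel | $O((u\Gamma'+u^2)/l^2)$ [6] | $O((\Gamma+u^2)/l^2)$ |
| Uniform samples for a median | $O(u/\varepsilon^2)$ [8] | $\Theta(1/\varepsilon+u/\sqrt\varepsilon)$ |

Table 1: Guarantees for centers built from a uniform sample. The methods of [8, 17] see only the sample. As in [14], our bounds concern one iteration.

## References

[1] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18, 2017.

[2] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *Proceedings of STOC*, 2002.

[3] B. Bertolotti, M. Russo, C. Schwiegelshohn, and S. Shyam. Simple and optimal sublinear algorithms for mean estimation. arXiv:2406.05254, 2024.

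[4] A. Carmel, R. Krauthgamer, and N. Petruschka. Optimal stable coresets for geometric median via uniform sampling. arXiv:2606.30348, 2026.

[5] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48, 2012.

[6] A. Chatalic, N. Schreuder, A. Rudi, and L. Rosasco. Nyström kernel mean embeddings. In *Proceedings of ICML*, 2022.

[7] A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco. Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548, 2023.

[8] M. B. Cohen, Y. T. Lee, G. Miller, J. Pachocki, and A. Sidford. Geometric median in nearly linear time. In *Proceedings of STOC*, 2016.

[9] I. Dhillon, Y. Guan, and B. Kulis. Kernel k-means, spectral clustering and normalized cuts. In *Proceedings of KDD*, 2004.

[10] E. N. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. In *Proceedings of NeurIPS*, 2023.

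[11] S. Hayakawa. Convex-geometric error bounds for positive-weight kernel quadrature. arXiv:2605.05705, 2026.

[12] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering. In *Proceedings of SoCG*, 1994.

[13] L. K. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 1992.

[14] B. Kang, W. Lim, and K. Jung. Scalable kernel k-means via centroid approximation.

[15] R. M. Karp. Probabilistic recurrence relations. *Journal of the ACM*, 41, 1994.

[16] J. C. H. Lee and P. Valiant. Optimal sub-Gaussian mean estimation in very high dimensions. In *Proceedings of ITCS*, 2022.

[17] G. Lugosi and S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47, 2019.

[18] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32, 1986.

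[19] N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. *Discrete & Computational Geometry*, 47, 2012.

[20] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proceedings of ICML*, 2010.

[21] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In *Proceedings of ITCS*, 2018.

[22] D. P. Woodruff and T. Yasuda. Coresets for multiple $\ell_p$ regression. arXiv:2406.02432, 2024.

## Appendix A: Proof of Theorem 1

We use a random version of the greedy recursion of Jones [13], and extract a tail bound in the spirit of Karp [15].

Let $\rho_t$ be the value of $\rho$ after $t$ draws from each cluster. The spans grow, so $\rho_{t+1}\le\rho_t$. If $x$ is the current center of a cluster and $I$ is its next draw, then $(1-\theta)x+\theta\phi_I$ lies in the next span. Since $E[y_I]=0$, its expected squared distance from $\mu$ is $(1-\theta)^2\|x-\mu\|^2+\theta^2D_C/m$. Summing over the clusters with Eqn (1), we get

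$$E[\rho_{t+1}\mid\text{past}]\le(1-\theta)^2\rho_t+\theta^2.$$

The choice $\theta=1$ gives $E[\rho_1]\le1$. The choice $\theta=\rho_t/(1+\rho_t)$ gives

$$E[\rho_{t+1}\mid\text{past}]\le\frac{\rho_t}{1+\rho_t}. \tag{6}$$

The right side is concave and increasing in $\rho_t$, so $E[\rho_j]\le1/j$ by induction. Because $\rho_{t+1}\ge\varepsilon$ implies $\rho_t\ge\varepsilon$, Eqn (6) also gives

$$E\big[\rho_{t+1}\mathbf 1\{\rho_{t+1}\ge\varepsilon\}\big]\le E\Big[\frac{\rho_t}{1+\rho_t}\mathbf 1\{\rho_t\ge\varepsilon\}\Big]\le\frac{E[\rho_t\mathbf 1\{\rho_t\ge\varepsilon\}]}{1+\varepsilon}.$$

Iterating from $t=j$ to $t=l-1$ proves the first inequality of Eqn (3).

The second inequality is trivial for $\varepsilon\le1/l$. Otherwise, take $j=\lceil1/\varepsilon\rceil\le l$. The first inequality yields

$$P(\rho\ge\varepsilon)\le\frac{(1+\varepsilon)^j}{j\varepsilon}\,(1+\varepsilon)^{-l}.$$

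The function $x\mapsto(1+x)^j/(jx)$ is nonincreasing for positive $x$ with $(j-1)x\le1$, and this range contains $[1/j,\varepsilon]$. Hence the first factor is at most $(1+1/j)^j\le(1+1/l)^l$. □

## Appendix B: Proof of Theorem 2

Let $I_1,\dots,I_l$ be the draws and let $d=\mathrm{dist}(\mu,\mathrm{Span}(S))$, so that $D_S-D_C=md^2$. Following Marton [18], we condition on failure and measure its effect by entropy. We then undo the conditioning with importance weights. This is allowed because the span contains every weighted sum of the sample.

Fix $r\ge0$ with $P(d>r)>0$. Let $P'$ and $E'$ denote probability and expectation given $d>r$. Define

$$g_t(i)=m\,P'(I_t=i\mid I_1,\dots,I_{t-1}),\qquad H_t=\langle g_t\ln g_t\rangle.$$

Then $\langle g_t\rangle=1$ and $H_t\ge0$. Every failing sequence satisfies $\prod_tg_t(I_t)=1/P(d>r)$. Taking logarithms and expectations gives

$$E'\sum_tH_t=\ln\frac1{P(d>r)}. \tag{7}$$

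**Lemma 1.** *Let $h_t:C\to\mathbb R$ and $s_t\ge0$ be determined by $I_1,\dots,I_{t-1}$. Suppose $h_t=0$ wherever $g_t=0$, and $E'\sum_ts_t>0$. With the convention $0/0=0$,*

$$r\,E'\sum_ts_t<E'\sum_t\|\langle h_t\phi\rangle-s_t\mu\|+\Big(E'\sum_t\big\langle h_t^2\|y\|^2/g_t\big\rangle\Big)^{1/2}.$$

*Proof.* Put $w_t=h_t(I_t)/g_t(I_t)$, $b_t=s_t-\langle h_t\rangle$ and $W=\sum_t(w_t+b_t)$. Consider

$$V=\sum_t(w_ty_{I_t}-b_t\mu)=\sum_tw_t\phi_{I_t}-W\mu.$$

The distance from $V$ to $\mathrm{Span}(S)$ is $d|W|$, so $\|V\|\ge d|W|$. Under $P'$, the mean of $w_t$ given the past is $\langle h_t\rangle$. Hence $E'W=E'\sum_ts_t>0$. Since $d>r$ under $P'$, it follows that $E'\|V\|>rE'\sum_ts_t$.

Given the past, the $t$-th summand of $V$ has mean $\langle h_ty\rangle-b_t\mu=\langle h_t\phi\rangle-s_t\mu$. Its deviation from this mean is $w_ty_{I_t}-\langle h_ty\rangle$, whose conditional second moment is at most $\langle h_t^2\|y\|^2/g_t\rangle$. These deviations are martingale differences, so they are orthogonal. The triangle and Cauchy–Schwarz inequalities now bound $E'\|V\|$ by the right side of the lemma. □

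**Lemma 2.** *Let $g\ge0$, $\langle g\rangle=1$ and $\zeta\in(0,1)$. Put $A=\{i:g_i\ge\zeta\}$ and $x=|A|/m$. Then*

$$\langle g\ln g\rangle\ge\theta\ln(1/x),\qquad\text{where }\theta=1-2\zeta-\zeta\ln(1/\zeta).$$

*Proof.* The set $A$ is nonempty, and $\omega=\langle g\mathbf 1_{C\setminus A}\rangle\le\zeta(1-x)$. Apply the inequality $g\ln g\ge g\ln c+g-c$ with $c=1/x$ on $A$ and $c=\zeta$ elsewhere. Averaging gives

$$\begin{aligned}\langle g\ln g\rangle&\ge(1-\omega)\ln(1/x)-\omega\ln(1/\zeta)-\zeta(1-x)\\&\ge(1-\zeta)\ln(1/x)-\zeta\big(1+\ln(1/\zeta)\big)(1-x).\end{aligned}$$

The claim follows from $1-x\le\ln(1/x)$. □

*Proof of (a).* Choose $\zeta$ so small that $\theta>\beta$, and take any

$$c_\beta\ge1+\frac1{\zeta(1-\beta/\theta)}.$$

For $\beta=1/4$, the choice $\zeta=1/9$ has $\theta>1/2$ and permits $c_\beta=19$. Let $r^2=c_\beta B(p)/m$, and suppose that $P(d>r)>p^{\beta l}$.

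Call step $t$ *good* if $A_t=\{g_t\ge\zeta\}$ has at least $pm$ points. Let $s_t$ be the indicator of this event, and let $N=E'\sum_ts_t$. By Lemma 2, every other step has $H_t\ge\theta\ln(1/p)$. Eqn (7) therefore gives $N\ge(1-\beta/\theta)l$.

At good steps, let $h_t$ attain $R(A_t)$. At other steps, let $h_t=0$. The quantities $a_t=\|\langle h_t\phi\rangle-s_t\mu\|$ and $v_t=\langle h_t^2\|y\|^2\rangle/l$ satisfy $a_t^2+v_t\le s_tB(p)/m$. Lemma 1 and two uses of Cauchy–Schwarz give

$$rN<\sqrt N\Big(E'\sum_ta_t^2\Big)^{1/2}+\sqrt{l/\zeta}\,\Big(E'\sum_tv_t\Big)^{1/2}\le\sqrt{N+l/\zeta}\,\sqrt{NB(p)/m}.$$

Thus $r^2<(1+l/(\zeta N))B(p)/m\le r^2$, a contradiction. □

*Proof of (b).* Let $A$ attain $B(p)$, and define $r\ge0$ by $(1+4/(\gamma p))r^2=R(A)$. Let $F$ be the event that $S\subseteq A$ and $d<r$. Since $P(S\subseteq A)\ge p^l$, it suffices to show that $P(F\mid S\subseteq A)<1/2$. Suppose otherwise. Then every $i$ satisfies

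$$\pi_i:=P(i\in S\mid F)\le\frac{2l}{pm}\le\frac12.$$

Write the optimized centroid as $\langle h\phi\rangle$, where $h$ vanishes off $S$. The hypothesis on $K$ gives

$$d^2=\frac{(h-\mathbf 1)^\top K(h-\mathbf 1)}{m^2}\ge\frac\gamma m\big\langle(h-1)^2\|y\|^2\big\rangle. \tag{8}$$

Let $\bar h=E[h\mid F]$, which vanishes off $A$. By Cauchy–Schwarz, $\bar h_i^2\le\pi_iE[h_i^2\mid F]$. Using $h_i^2\le2(h_i-1)^2+2$ and $\pi_i\le1-\pi_i$, we also have

$$E[h_i^2\mid F]\le2E\big[(h_i-1)^2\mathbf 1\{i\in S\}\mid F\big]+2(1-\pi_i)=2E[(h_i-1)^2\mid F].$$

Together with Eqn (8), these bounds yield $\langle\bar h^2\|y\|^2\rangle/l\le\frac4{\gamma p}E[d^2\mid F]$. Jensen's inequality gives $\|\langle\bar h\phi\rangle-\mu\|^2\le E[d^2\mid F]$. Since $E[d^2\mid F]<r^2$, the weights $\bar h$ have value less than $R(A)$ in Eqn (4), which is impossible. □

## Appendix C: Proof of Theorem 3

*Proof of (a).* Let $r\sqrt m$ be the claimed bound, and suppose $P(d>r)>p^l$. In Lemma 1, take $h_t=\sqrt{g_t}$ and $s_t=\langle\sqrt{g_t}\rangle\le1$. Put $\bar s=\frac1lE'\sum_ts_t$.

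Jensen's inequality gives $s_t=\langle g_t\,g_t^{-1/2}\rangle\ge e^{-H_t/2}$. A second application, with Eqn (7), gives $\bar s\ge\sqrt p$. By Cauchy–Schwarz in each direction,

$$\|\langle h_t\phi\rangle-s_t\mu\|=\|\langle(h_t-s_t)y\rangle\|\le\sqrt{(1-s_t^2)\Lambda/m}.$$

Also, $\langle h_t^2\|y\|^2/g_t\rangle\le D_C/m$. Since $\sqrt{1-s^2}$ is concave, Lemma 1 gives

$$rl\bar s<l\sqrt{(1-\bar s^2)\Lambda/m}+\sqrt{lD_C/m}.$$

Dividing by $l\bar s$ and using $\bar s^2\ge p$, we obtain the contradiction $r<r$. □

For the lower bounds, it is convenient to replace spans by affine hulls.

**Lemma 3.** *Let $z\in[1,2]$, and append a common coordinate $T$ to all points of a cluster. This leaves $D_C^{(z)}$ and $\Lambda$ unchanged. For every $S$, the limit inferior of $D_S^{(z)}$ as $T\to\infty$ is at least the optimal distortion in the original affine hull of $S$.*

*Proof.* The first claim holds because the operation is a translation. Write an optimal center in the new span as $(v,sT)$, with $v=\sum_{i\in S}\alpha_i\phi_i$ and $s=\sum_{i\in S}\alpha_i$. Its distortion is at most that of a sampled point, which does not depend on $T$. Hence $v$ stays bounded and $s\to1$. Its distortion is at least the original distortion of $v$. Finally, $v/s$ lies in the affine hull and $v-v/s\to0$. □

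*Proof of (b).* Take $m$ large with $a=pm$ an integer. Let $e_0,\dots,e_a$ be orthonormal, and put

$$\bar e=\frac1a\sum_{i=1}^ae_i,\qquad\xi^2=\frac{\lambda(1-p)}p,\qquad\tau^2=\frac{(1-\lambda)m}{a-1}.$$

The cluster consists of the points $\xi e_0+\tau(e_i-\bar e)$ for $1\le i\le a$, together with $m-a$ copies of $-\frac{p}{1-p}\xi e_0$. Its centroid is zero. The matrix $\sum_iy_iy_i^\top$ has eigenvalue $\lambda m$ along $e_0$, has eigenvalue $\tau^2$ in $a-1$ further directions, and vanishes on the rest. Hence $D_C=m$, and $\Lambda=\lambda m$ for large $m$.

With probability $p^l$, all draws are among the first $a$ points. Every affine combination of them then has squared norm at least $\xi^2+\tau^2(1/l-1/a)$. As $m\to\infty$, this tends to $\lambda(1-p)/p+(1-\lambda)/(pl)$. Fix a large $m$, and apply Lemma 3 to the finitely many possible samples. □

## Appendix D: Proof of Theorem 4

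*Upper bound.* We reduce to squared distances, using a smoothed form of Weiszfeld's classical reweighting. If $D_C^{(z)}=0$, all points coincide and there is nothing to prove. Otherwise, scale so that $D_C^{(z)}=m$. The function

$$F(x,r)=\big\langle(\|\phi-x\|^2+r^2)^{z/2}\big\rangle$$

is jointly convex. Its minimum over $x$ is continuous in $r$, equals 1 at $r=0$, and is unbounded. Choose $r>0$ for which this minimum is $1+\varepsilon$, and let $c$ attain it. Define

$$\sigma_i=(\|\phi_i-c\|^2+r^2)^{1/2},\qquad w_i=\sigma_i^{z-2},\qquad\psi_i=w_i\,(\phi_i-c,\ r).$$

Optimality of $c$ gives $\langle w(\phi-c)\rangle=0$. Thus the auxiliary cluster $\{\psi_i\}$ has centroid $(0,b)$, where $b=r\langle w\rangle$.

The gradient of $F$ at $(c,r)$ is $(0,zb)$, so convexity gives $1\ge1+\varepsilon-zbr$. Hence $b^2\ge\varepsilon\langle w\rangle/2$. Since $\langle\sigma^z\rangle=1+\varepsilon$, Jensen's inequality gives $\langle w\rangle\ge(1+\varepsilon)^{1-2/z}$. It follows that

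$$V:=(1+\varepsilon)^{2-2/z}\le4b^2/\varepsilon.$$

We have $\|\psi_i\|=\sigma_i^{z-1}$. For $|A|\ge pm$, the inequalities of Jensen and Hölder give

$$\langle\|\psi\|^2\rangle\le V,\qquad\langle\|\psi\|\mathbf 1_{C\setminus A}\rangle\le(1-p)^{1/z}\sqrt V.$$

Take $p=e^{-4u/l}$ and $h=\mathbf 1_A$ in Eqn (4) for the auxiliary cluster. Our assumption on $l$ yields

$$19R(A)\le\frac{76b^2}\varepsilon\Big((4u/l)^{2/z}+\frac1l\Big)\le\frac{b^2}2.$$

By Eqn (5), with probability at least $1-\delta$ some vector $(v,s)=\sum_{i\in S}\alpha_i\psi_i$ satisfies $\|v\|^2+(s-b)^2\le b^2/2$. This forces $s>0$. Since $s^2+(s-b)^2\ge b^2/2$, it also forces $\|v\|\le s$. Therefore

$$x=c+\frac{rv}s=\frac{\sum_{i\in S}\alpha_iw_i\phi_i}{\sum_{i\in S}\alpha_iw_i}$$

lies in $\mathrm{Span}(S)$ and satisfies $\|x-c\|\le r$. By concavity of $t\mapsto t^{z/2}$,

$$\begin{aligned}\langle\|\phi-x\|^z\rangle&\le\langle\sigma^z\rangle+\frac z2\big\langle w(\|\phi-x\|^2-\sigma^2)\big\rangle\\&=1+\varepsilon+\frac z2\langle w\rangle\big(\|x-c\|^2-r^2\big)\le1+\varepsilon.\end{aligned}$$

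*Lower bound.* By Lemma 3, it suffices to find clusters on which the affine hull of $S$ loses a factor strictly greater than $1+\varepsilon$.

First take $m$ orthonormal points, so that $D_C^{(z)}\le m$. Any affine combination of $l$ of them has squared distance at least $1+1/l$ from each unsampled point. The loss is thus at least $(1-l/m)\sqrt{1+1/l}$. If $l<1/(3\varepsilon)$, this exceeds $1+\varepsilon$ for large $m$ and every sample.

Next, choose a rational $q$ with $(8\varepsilon)^{z/2}\le q\le(10\varepsilon)^{z/2}$. Then $q\le1/2$. Put $L=q^{-1/z}$. Place a fraction $q$ of the points at $Le_2$, and split the rest equally between $e_1$ and $-e_1$. On the $e_1$-axis, the average distortion is convex and even, so its minimum is $2-q$. At the center $e_2/(2L)$, it is at most

$$(1-q)\Big(1+\frac1{4L^2}\Big)+1-\frac1{2L^2}\le2-q-\frac1{4L^2}\le2-q-2\varepsilon.$$

Hence the loss exceeds $1+\varepsilon$ whenever the sample misses $Le_2$. This has probability $(1-q)^l\ge e^{-2ql}\ge\exp(-20\varepsilon^{z/2}l)$, which exceeds $\delta$ if $l<u/(20\varepsilon^{z/2})$. □

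## Appendix E: Proof of Corollary 1

*(i)* Let $p=e^{-4u/l}\ge1/e$. For $|A|\ge pm$, take $h=(m/|A|)\mathbf 1_A$. By Hölder's inequality,

$$\|\langle h\phi\rangle-\mu\|\le\|\langle y\mathbf 1_{C\setminus A}\rangle\|/p\le eM(4u/l)^{1-1/s}.$$

The penalty in Eqn (4) is at most $e^2D_C/(ml)$. Now apply Eqn (5) and $19e^2<141$.

*(ii)* Let $p=1-1/(4M)$ and $|A|\ge pm$. By Cauchy–Schwarz, every affine $f$ satisfies $\langle f^2\mathbf 1_{C\setminus A}\rangle\le\langle f^2\rangle/2$. Thus $\langle ff'\mathbf 1_A\rangle$ is an inner product on the affine functions restricted to $C$. So there is an affine $f$ with $\langle ff'\mathbf 1_A\rangle=\langle f'\rangle$ for all affine $f'$. Taking $f'=f$ gives $\langle f^2\rangle/2\le\langle f\rangle\le\langle f^2\rangle^{1/2}$, so $\langle f^2\rangle\le4$.

The weights $h=f\mathbf 1_A$ satisfy $\langle h\phi\rangle=\mu$. In an orthonormal basis $(e_j)$,

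$$\langle h^2\|y\|^2\rangle\le\sum_j\langle f^4\rangle^{1/2}\langle(e_j\cdot y)^4\rangle^{1/2}\le4MD_C/m.$$

Hence $B(p)\le4MD_C/l$, and Theorem 2(a) with $\beta=1/4$ gives the claim.

*(iii)* We control the first $l$ draws with a determinant potential, as in [20]. Let $\tau_t$ be the average squared distance from the points of $C$ to the span of the first $t$ draws. It is nonincreasing in $t$. Let $\xi_t\in[0,1]$ be the squared distance from the $t$-th draw to the span of the earlier ones. Since $1/(1+x)\le1-x/2$ on $[0,1]$,

$$E[(1+\xi_t)^{-1}\mid\text{past}]\le e^{-\tau_{t-1}/2}.$$

Let $G$ be the Gram matrix of the first $l$ draws. Taking successive Schur complements gives $\det(I+G)\ge\prod_t(1+\xi_t)$. Hence $E[e^{l\tau_l/2}/\det(I+G)]\le1$. Expanding in principal minors,

$$E\det(I+G)=\sum_j\binom lj\frac{j!}{m^j}\sum_{J\subseteq C,\,|J|=j}\det K_{J,J}\le\det(I+lK/m)=e^\Gamma.$$

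Cauchy–Schwarz now gives $E[e^{l\tau_l/4}]\le e^{\Gamma/2}$. So $\tau_l\le(2\Gamma+4u)/l$ with probability at least $1-\delta$.

Condition on these draws, and project the cluster orthogonally to their span. The value of $d$ for all $2l$ draws equals its value for the last $l$ draws in the projected cluster. The projected points have norm at most 1 and average squared norm $\tau_l$. With $p=e^{-4u/l}$, the weights $h=\mathbf 1_A$ therefore give $R(A)\le(4u/l)^2+\tau_l/l$ whenever $|A|\ge pm$. Eqn (5) and a union bound complete the proof. □
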